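\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\tr}{^\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Inference on Linear Programs via Fixed Multipliers:\\ A Short Proof of Coverage and Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Budanova and Mbakop (2026). The theorem states that their box-constrained confidence intervals for the value of an estimated linear program (LP) are asymptotically valid and have excess length of order $N^{-1/2}$, without compactness or constraint qualifications. We never analyze the solutions of the sample LP. Each bound we need follows by inserting multipliers from a fixed LP into the sample problem. One argument covers upper, lower, and two-sided intervals under the original assumptions. It uses only LP duality and textbook facts about weak convergence.
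\end{abstract}

\section{Introduction}

This paper revisits confidence intervals for the optimal value
\begin{equation}\label{eqLP}
v_0=\max\{\rho\tr x\mid Mx\le\beta\},\qquad M\in\mathbb R^{p\times d},
\end{equation}
of a linear program whose coefficients $\mu=(\rho,\beta,\operatorname{vec}M)$ are estimated from a sample of size $N$. \citet{BM}, henceforth BM, obtain such intervals by testing, for each candidate value $v$, whether a system of linear inequalities has a solution inside an estimated box. Their main result (BM, Theorem~5.6) is that the intervals have asymptotically correct coverage and that their finite endpoints overshoot $v_0$ by $O_p(N^{-1/2})$. The LP may be degenerate, and its primal and dual solution sets may be unbounded.

BM's proof follows the optimizers of the sample problem as the data vary. It bounds Hausdorff distances between random sets of multipliers, uniformly over a growing set of perturbations. It then couples the sample with an independent copy, compares five distribution functions, and applies an anti-concentration inequality. Localization requires a separate saddle-point analysis and two lemmas on the finiteness and growth of the value function.

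We show that these steps can be avoided. The estimated box is eventually comparable with a fixed box, and three one-sided bounds then suffice.
\begin{enumerate}
\item The statistic at $v_0$ is asymptotically \emph{at most} the value $h(Z)$ of a fixed LP with Gaussian objective $Z$. One dual solution of that LP bounds the sample objective at all feasible points at once.
\item The critical value at $v_0$ is asymptotically \emph{at least} the corresponding quantile of $h(Z)$. The fixed LP has finitely many vertices, and each is feasible for the bootstrap problem after a slight shrinkage.
\item The statistic grows at least linearly as $v$ moves into the alternative. Solutions of \eqref{eqLP} and its dual give an explicit certificate of infeasibility, and the box absorbs its estimation error.
\end{enumerate}
The first two bounds give coverage. The third gives localization, because the critical values are bounded.

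\paragraph*{Related literature.}
The procedure and the theorem are BM's, and only the proof is new. We know of no earlier proof other than theirs, which builds on \citet{GM}. The form of the statistic, the set of nearly optimal multipliers, and the minimum-norm estimator come from the latter paper. We keep three ideas from BM's argument: comparing the norm of that estimator with the norm of its target, shrinking multipliers to satisfy the estimated normalization, and bounding critical values through the normalization alone.

Our first bound is an instance of the classical upper estimate of a perturbed optimal value by a linearized problem and its dual; see \citet[Chapter~4]{BS} and, for statistical applications of such expansions, \citet{Shapiro}. Related local perturbations of a nuisance parameter appear in \citet{BCS} and \citet{KMS}. The second bound follows the logic of moment selection in \citet{AS}. The third is akin to the exact-penalty argument of \citet{Voronin}, whose connection with box constraints BM point out. \citet{CSS} and \citet{Bai} propose other feasibility tests, which we do not study.

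Section~\ref{secChar} introduces the inequality systems and their certificates. Section~\ref{secCI} describes BM's intervals, and Section~\ref{secSP} states the assumptions and the theorem. The proof is in the Appendix.

\subsection{Notation}
Inequalities between vectors hold entry by entry, $\one$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. We split a vector into its positive and negative parts as $q=q_+-q_-$. Convergence in distribution is written $\Rightarrow$. The $(1-\alpha)$-quantile of a distribution function $F$ is $\inf\{u\mid F(u)\ge1-\alpha\}$, and $\sup\emptyset=-\infty$. The data $\mathbb W$ have distribution $Q$, which is held fixed.

\section{Characterization of the Inference Problems}\label{secChar}

Suppose $v_0$ is finite. By LP duality, the pairs $z=(x,y)$ in which $x$ solves \eqref{eqLP} and $y$ solves its dual form the nonempty polyhedron $\mathcal O=\{z\mid\pi\le\Pi z\}$, where\footnote{The block $I$ encodes $y\ge0$. It is printed as $-I$ in BM, but their definition of $\mathcal O$ requires the sign used here.}
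\[
\Pi=\begin{pmatrix}-M&0\\0&I\\0&M\tr\\0&-M\tr\\ \rho\tr&-\beta\tr\\-\rho\tr&\beta\tr\end{pmatrix},
\qquad
\pi=\begin{pmatrix}-\beta\\0\\ \rho\\-\rho\\0\\0\end{pmatrix}.
\]
Let $z^*=(x^*,y^*)$ be the point of $\mathcal O$ with the smallest norm.

Each interval is based on a system $b(v)\le A\eta$. The \emph{upper} and \emph{lower} systems are
\[
A_U=\begin{pmatrix}-M\\ \rho\tr\end{pmatrix},\quad
b_U(v)=\begin{pmatrix}-\beta\\ v\end{pmatrix},
\qquad
A_L=\begin{pmatrix}M\tr\\-M\tr\\-\beta\tr\\ I\end{pmatrix},\quad
b_L(v)=\begin{pmatrix}\rho\\-\rho\\-v\\0\end{pmatrix}.
\]
The \emph{two-sided} system imposes both, so that $A=\operatorname{diag}(A_U,A_L)$ and $b(v)=(b_U(v),b_L(v))$. We set $\eta^*=x^*$, $y^*$, and $z^*$ in the three cases, respectively. In each case $b(v_0)\le A\eta^*$.

The next result exhibits certificates that the upper system is infeasible for $v>v_0$ and that the lower system is infeasible for $v<v_0$.

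\begin{proposition}\label{propCert}
The vectors $\gamma_U=(y^*,1)$ and $\gamma_L=(x^*_+,\,x^*_-,\,1,\,\beta-Mx^*)$ are nonnegative and satisfy, for all $v\in\mathbb R$,
\[
A_U\tr\gamma_U=0,\quad b_U(v)\tr\gamma_U=v-v_0,
\qquad
A_L\tr\gamma_L=0,\quad b_L(v)\tr\gamma_L=v_0-v.
\]
Padded with zeros, both vectors satisfy the same identities in the two-sided system.
\end{proposition}

\begin{proof}
Substitute $y^*\ge0$, $Mx^*\le\beta$, $M\tr y^*=\rho$, and $\rho\tr x^*=\beta\tr y^*=v_0$.
\end{proof}

\section{Construction of confidence intervals}\label{secCI}

This section restates BM's procedure. Fix one of the three systems and append the box $\|\eta\|_\infty\le a$. The result is $g(a,v)\le G\eta$, with
\[
G=\begin{pmatrix}A\\ I\\-I\end{pmatrix},\qquad
g(a,v)=\begin{pmatrix}b(v)\\-a\one\\-a\one\end{pmatrix}.
\]
Hats on $A,b,G,g,\Pi,\pi$ mean that $\mu$ is replaced by an estimator $\hat\mu$. Let $R(\xi,\eta)$ be the change in the residual $g(a,v)-G\eta$ when $\mu$ is replaced by $\mu+\xi$. This map is linear in $\xi$, affine in $\eta$, and free of $(\mu,a,v)$.

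The \emph{weight} of a row is the largest asymptotic standard deviation among the estimators of its coefficients, with $a$ and $v$ treated as constants. Let $w$ and $\sigma$ be the vectors of weights of $(G,g)$ and $(\Pi,\pi)$. Let $\hat w$ and $\hat\sigma$ be their estimates from an estimated covariance matrix $\hat V$, and let $\zeta_N^*$ be a bootstrap counterpart of $\sqrt N(\hat\mu-\mu)$.\footnote{In BM's notation, $G=A_{\mathrm{aug}}$, $g=b_{\mathrm{aug}}$, $w=\Omega_{\mathrm{aug}}\one$, $\sigma=S\one$, and $R(\zeta_N^*,\eta)=\zeta^*_{b_{\mathrm{aug}}}-\zeta^*_{A_{\mathrm{aug}}}\eta$.}

As in BM, the rows of weight zero are the \emph{deterministic} rows. Their coefficients are known, so their estimation errors, estimated weights, and bootstrap errors are all zero. The box rows are of this kind. Rows of positive weight are called \emph{stochastic}.

The tuning sequences $\kappa_{1N},\kappa_{2N},\kappa_{3N}$ tend to infinity, with $\delta_N:=\kappa_{1N}/N^{1/4}\to0$ and $\kappa_{2N},\kappa_{3N}=o(\sqrt N)$.

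\paragraph*{The box.}
Compute
\begin{align}
\hat f_N&=\sup\{\hat\pi\tr\lambda\mid\lambda\ge0,\ \hat\Pi\tr\lambda=0,\ \hat\sigma\tr\lambda\le1\},\label{eqf}\\
\hat z=(\hat x,\hat y)&=\arg\min\bigl\{\|z\|^2\bigm|\hat\pi-\hat\Pi z\le(\hat f_N+\kappa_{1N}/\sqrt N)\hat\sigma\bigr\}.\label{eqQP}
\end{align}
Let $\hat\eta$ be $\hat x$, $\hat y$, or $\hat z$, according to the system, and set
\[
\hat a_N=5\|\hat\eta\|_\infty+\delta_N,\qquad
\hat e_N=\max\{\hat a_N-3\delta_N,0\}.
\]

\paragraph*{The test.}
For $v\in\mathbb R$, define
\begin{align}
\hat T_N(v)&=\sup\{\hat g(\hat a_N,v)\tr\lambda\mid\lambda\ge0,\ \hat G\tr\lambda=0,\ \hat w\tr\lambda\le1\},\label{eqT}\\
\hat\Delta(v)&=\Bigl\{\lambda\ge0\Bigm|\|\hat G\tr\lambda\|_\infty\le\tfrac{\kappa_{2N}}{\sqrt N},\ \hat w\tr\lambda\le1,\ \hat g(\hat e_N,v)\tr\lambda\ge\hat T_N(v)-\tfrac{\kappa_{3N}}{\sqrt N}\Bigr\},\label{eqDhat}\\
T_N^*(v)&=\sup_{\lambda\in\hat\Delta(v)}\lambda\tr Z_N^*,\qquad\text{where } Z_N^*=R(\zeta_N^*,\hat\eta).\notag
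\end{align}
The critical value $\hat c_N(v)$ is the $(1-\alpha)$-quantile of $T_N^*(v)$ given $\mathbb W$. We say that $v$ is \emph{accepted} if $\sqrt N\,\hat T_N(v)\le\hat c_N(v)$.

\paragraph*{The intervals.}
Let $\hat v_L$ and $\hat v_U$ be the infimum and supremum of the accepted values. The upper, lower, and two-sided systems yield, respectively,
\[
CI^U_{1-\alpha}=(-\infty,\hat v_U],\qquad
CI^L_{1-\alpha}=[\hat v_L,\infty),\qquad
CI_{1-\alpha}=[\hat v_L,\hat v_U].
\]
An interval is empty if no value is accepted.

\section{Statistical properties}\label{secSP}

We work under BM's Assumptions 5.1--5.5, restated in the present notation.

\begin{assumption}\label{assFin}
The value $v_0$ is finite.
\end{assumption}

\begin{assumption}\label{assCLT}
$\sqrt N(\hat\mu-\mu)\Rightarrow\xi\sim\mathcal N(0,V)$ for some $V\neq0$.
\end{assumption}

\begin{assumption}\label{assVar}
$\hat V\to V$ in probability.
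\end{assumption}

\begin{assumption}\label{assBoot}
The law $\hat P_N$ of $\zeta_N^*$ given $\mathbb W$ converges to $\mathcal N(0,V)$ in the Prohorov metric, in probability.
\end{assumption}

The last assumption concerns the system being used. Put $a_0=5\|\eta^*\|_\infty$, $Z=R(\xi,\eta^*)$, and
\[
\Delta_0=\arg\max\{g(a_0,v_0)\tr\lambda\mid\lambda\ge0,\ G\tr\lambda=0,\ w\tr\lambda\le1\}.
\]

\begin{assumption}\label{assND}
$\operatorname{Var}(\lambda_0\tr Z)>0$ for some $\lambda_0\in\Delta_0$.
\end{assumption}

\begin{theorem}[BM, Theorem 5.6]\label{thmMain}
Let Assumptions \ref{assFin}--\ref{assND} hold and let $\alpha\in(0,1/2)$. Each $\hat C\in\{CI^U_{1-\alpha},CI^L_{1-\alpha},CI_{1-\alpha}\}$ satisfies
\begin{equation}\label{eqCover}
\liminf_{N\to\infty}Q(v_0\in\hat C)\ge1-\alpha.
\end{equation}
In addition,
\begin{align}
\lim_{t\to\infty}\liminf_{N\to\infty}Q\bigl(CI^U_{1-\alpha}\cap[v_0+t/\sqrt N,\infty)=\emptyset\bigr)&=1,\label{eqLocU}\\
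\lim_{t\to\infty}\liminf_{N\to\infty}Q\bigl(CI^L_{1-\alpha}\cap(-\infty,v_0-t/\sqrt N]=\emptyset\bigr)&=1,\label{eqLocL}\\
\lim_{t\to\infty}\liminf_{N\to\infty}Q\bigl(CI_{1-\alpha}\subseteq[v_0-t/\sqrt N,\,v_0+t/\sqrt N]\bigr)&=1.\label{eqLocT}
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{secProof}. It uses no result of BM or of \citet{GM}.

\begin{remark}
The proof needs no case distinctions. It covers $\eta^*=0$, an unbounded $\Delta_0$, and values of $v$ at which $\hat T_N(v)=\infty$. The three tuning sequences may diverge at unrelated rates. Assumption~\ref{assND} and the restriction $\alpha<1/2$ serve only to rule out an atom at the limiting critical value, so \eqref{eqLocU}--\eqref{eqLocT} hold without them.
\end{remark}

\begin{remark}
The proof isolates the source of power. A certificate $\gamma$ from Proposition~\ref{propCert} satisfies $A\tr\gamma=0$, but in general $\hat A\tr\gamma\ne0$. Without the box, it would not be feasible in the sample problem. The box multipliers cancel this error at a cost of $\hat a_N\|\hat A\tr\gamma\|_1=O_p(N^{-1/2})$.
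\end{remark}

\section{Conclusion}

Coverage and $N^{-1/2}$ localization of BM's intervals follow from three one-sided bounds, each certified by multipliers of a fixed LP. These multipliers depend on $Q$, so the argument is pointwise, as is the theorem. We have not addressed BM's further results on exact coverage, on omitting the box, or on uniformity.

\begin{thebibliography}{99}

\bibitem[Andrews and Soares(2010)]{AS}
Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica}, 78:119--157.

\bibitem[Bai et al.(2026)]{Bai}
Bai, Y., Ponomarev, K., Santos, A., Shaikh, A. M., Tabord-Meehan, M., and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

\bibitem[Billingsley(1999)]{Bill}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley.

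\bibitem[Bonnans and Shapiro(2000)]{BS}
Bonnans, J. F. and Shapiro, A. (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer.

\bibitem[Budanova and Mbakop(2026)]{BM}
Budanova, S. and Mbakop, E. D. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

\bibitem[Bugni et al.(2017)]{BCS}
Bugni, F. A., Canay, I. A., and Shi, X. (2017). Inference for subvectors and other functions of partially identified parameters in moment inequality models. \emph{Quantitative Economics}, 8:1--38.

\bibitem[Cox et al.(2025)]{CSS}
Cox, G., Shi, X., and Shimizu, Y. (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.

\bibitem[Goff and Mbakop(2025)]{GM}
Goff, L. and Mbakop, E. D. (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

\bibitem[Kaido et al.(2019)]{KMS}
Kaido, H., Molinari, F., and Stoye, J. (2019). Confidence intervals for projections of partially identified parameters. \emph{Econometrica}, 87:1397--1432.

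\bibitem[Schrijver(1986)]{Sch}
Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem[Shapiro(1991)]{Shapiro}
Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Annals of Operations Research}, 30:169--186.

\bibitem[Voronin(2025)]{Voronin}
Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thmMain}}\label{secProof}

Besides the portmanteau, Slutsky, and continuous mapping theorems, we use two standard facts.
\begin{itemize}
\item \emph{LP duality} \citep[Chapters 7--8]{Sch}. If an LP has a finite value, then it and its dual have optimal solutions and the same value. If its feasible region lies in the nonnegative orthant, the value is attained at one of finitely many vertices.
\item \emph{Skorokhod's representation} \citep[Theorem 6.7]{Bill}. If $X_N\Rightarrow X$ in a separable metric space, then there are copies of $X_N$ and $X$ on one probability space that converge almost surely.
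\end{itemize}

\begin{proof}
The intervals depend on the data only through
\[
X_N=(\xi_N,\hat w,\hat\sigma,\hat P_N),\qquad \xi_N:=\sqrt N(\hat\mu-\mu).
\]
The Prohorov metric on the laws on a Euclidean space is separable and metrizes weak convergence. Assumptions \ref{assCLT}--\ref{assBoot} give $X_N\Rightarrow(\xi,w,\sigma,\mathcal N(0,V))$, because the last three limits are constants. The theorem concerns only the law of each $X_N$, so we may assume that this convergence holds almost surely.\footnote{Acceptance of $v$ is a Borel condition on $(X_N,v)$, so the events in the theorem are measurable for the completed law of $X_N$. The properties of deterministic rows are probability-one statements about $X_N$ and therefore pass to the copies.}

In Steps 1, 3, 4, and 5 we fix an outcome at which $X_N$ converges, and argue about ordinary sequences. In particular, all estimated coefficients are within $O(N^{-1/2})$ of the true ones. Constants, and the meaning of ``large $N$,'' may depend on the outcome but never on $v$. We write $P^*$ for probability over $\zeta_N^*\sim\hat P_N$.

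\medskip\noindent
\underline{Step 1.} We compare the estimated box with the fixed one, by showing that
\begin{equation}\label{eqBox}
\hat\eta\to\eta^*,\qquad\hat a_N\to a_0,\qquad\text{and}\qquad\hat e_N\le a_0\le\hat a_N\ \text{ for large }N.
\end{equation}
Since $\pi\le\Pi z^*$, there is a constant $C$ such that, for large $N$,
\[
\hat\pi-\hat\Pi z^*\le(\hat\pi-\pi)-(\hat\Pi-\Pi)z^*\le C\hat\sigma/\sqrt N.
\]
Indeed, the middle vector is $O(N^{-1/2})$ and vanishes in deterministic rows, while $\hat\sigma_i\to\sigma_i>0$ in stochastic rows. Multiplying by any $\lambda$ feasible in \eqref{eqf} gives $0\le\hat f_N\le C/\sqrt N$. As $\kappa_{1N}\to\infty$, the display also shows that $z^*$ is feasible in \eqref{eqQP} for large $N$. Hence $\hat z$ exists and $\|\hat z\|\le\|z^*\|$.

Because $\hat z$ is bounded and feasible in \eqref{eqQP}, we have $\|(\pi-\Pi\hat z)_+\|=O(\kappa_{1N}/\sqrt N)$. Lemma~\ref{lemNorm} gives
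\[
\|\hat z-z^*\|^2=O(\kappa_{1N}/\sqrt N)=o(\delta_N^2).
\]
Thus $\hat a_N=a_0+\delta_N+o(\delta_N)$, and \eqref{eqBox} follows. One consequence, by Slutsky's theorem, is that the $P^*$-law of $Z_N^*$ converges weakly to the law of $Z$.

\medskip\noindent
\underline{Step 2.} We describe the limiting problem. Let $s=G\eta^*-g(a_0,v_0)\ge0$ be the slack at $\eta^*$. If $\lambda\ge0$ and $G\tr\lambda=0$, then $g(a_0,v_0)\tr\lambda=-s\tr\lambda\le0$. The LP defining $\Delta_0$ therefore has value zero, and
\begin{equation}\label{eqD0}
\Delta_0=\{\lambda\ge0\mid G\tr\lambda=0,\ s\tr\lambda\le0,\ w\tr\lambda\le1\}.
\end{equation}
Let $\mathcal E$ be its finite set of vertices, and define the continuous function $h(q)=\max_{\lambda\in\mathcal E}\lambda\tr q$. The vector $Z$ vanishes in deterministic rows, so the constraint $w\tr\lambda\le1$ bounds $\lambda\tr Z$ on $\Delta_0$. Hence
\begin{equation}\label{eqh}
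\max_{\lambda\in\Delta_0}\lambda\tr Z=h(Z)\ge0.
\end{equation}

Let $F$ be the distribution function of $h(Z)$ and $c$ its $(1-\alpha)$-quantile. By Assumption~\ref{assND}, $F(0)\le Q(\lambda_0\tr Z\le0)=1/2<1-\alpha$, so $c>0$. A centered normal variable, degenerate or not, has no atom at $c>0$. The maximum of finitely many such variables has none either. Therefore
\begin{equation}\label{eqAtom}
Q(h(Z)<c)=F(c)\ge1-\alpha.
\end{equation}

\medskip\noindent
\underline{Step 3.} We bound the statistic from above:
\begin{equation}\label{eqUpper}
\limsup_{N\to\infty}\sqrt N\,\hat T_N(v_0)\le h(Z).
\end{equation}
By \eqref{eqD0}, the dual of the LP in \eqref{eqh} provides a vector $u$ and a scalar $r\ge0$ with
\[
Z-Gu-rs\le h(Z)\,w.
\]
Put $Z_N=R(\xi_N,\eta^*)$, so that $Z_N\to Z$, and fix $\eps>0$. For large $N$,
\begin{equation}\label{eqDual}
Z_N-\hat Gu-rs\le(h(Z)+\eps)\,\hat w.
\end{equation}
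In a deterministic row, this is the same inequality as the preceding one. In a stochastic row, it holds strictly in the limit.

By the definitions of $R$ and $s$, $\sqrt N\bigl(\hat g(a_0,v_0)-\hat G\eta^*\bigr)=Z_N-\sqrt Ns$. Take $N$ so large that \eqref{eqDual} holds, $\hat a_N\ge a_0$, and $\sqrt N\ge r$. Every $\lambda$ feasible in \eqref{eqT} has $\lambda\ge0$, $\hat G\tr\lambda=0$, and $\hat w\tr\lambda\le1$, so
\[
\sqrt N\,\hat g(\hat a_N,v_0)\tr\lambda
\le\sqrt N\,\hat g(a_0,v_0)\tr\lambda
=(Z_N-\hat Gu-\sqrt Ns)\tr\lambda
\le h(Z)+\eps.
\]
This proves \eqref{eqUpper}.

\medskip\noindent
\underline{Step 4.} We bound the critical value from below:
\begin{equation}\label{eqLower}
\liminf_{N\to\infty}\hat c_N(v_0)\ge c.
\end{equation}
Fix $\theta\in(0,1)$. Each $\lambda\in\mathcal E$ satisfies $G\tr\lambda=0$, $w\tr\lambda\le1$, and $g(a_0,v_0)\tr\lambda=0$. Using $\hat e_N\le a_0$, we obtain for large $N$
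\[
\hat G\tr\lambda=O(N^{-1/2}),\qquad
\theta\,\hat w\tr\lambda\le1,\qquad
\hat g(\hat e_N,v_0)\tr\lambda\ge\hat g(a_0,v_0)\tr\lambda=O(N^{-1/2}).
\]
Also $\hat T_N(v_0)=O(N^{-1/2})$ by Step~3. Since $\kappa_{2N},\kappa_{3N}\to\infty$ and $\mathcal E$ is finite, \eqref{eqDhat} shows that $\theta\mathcal E\subseteq\hat\Delta(v_0)$ for large $N$. Then $T_N^*(v_0)\ge\theta h(Z_N^*)$, and the portmanteau theorem gives
\[
\limsup_{N\to\infty}P^*\bigl(T_N^*(v_0)\le\theta^2c\bigr)
\le\limsup_{N\to\infty}P^*\bigl(h(Z_N^*)\le\theta c\bigr)
\le F(\theta c)<1-\alpha.
\]
So $\hat c_N(v_0)\ge\theta^2c$ for large $N$. Letting $\theta\uparrow1$ proves \eqref{eqLower}.

At almost every outcome with $h(Z)<c$, \eqref{eqUpper} and \eqref{eqLower} show that $v_0$ is accepted, and so lies in $\hat C$, for all large $N$. Fatou's lemma and \eqref{eqAtom} now give \eqref{eqCover}.

\medskip\noindent
\underline{Step 5.} We prove localization. For large $N$ and every $v$, the constraint $\hat w\tr\lambda\le1$ in \eqref{eqDhat} implies
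\[
T_N^*(v)\le\max_{i:\,w_i>0}|Z_{N,i}^*|/\hat w_i,
\]
where an empty maximum is read as zero. The right side is free of $v$ and tight under $P^*$. Hence there is a finite $K$ with $\sup_v\hat c_N(v)\le K$ for large $N$.

Let $\gamma$ be a certificate from Proposition~\ref{propCert} for the system in use, so that $\gamma\ge0$, $A\tr\gamma=0$, and $b(v)\tr\gamma=\pm(v-v_0)$. Extend it to the box rows by setting
\[
\lambda_N=\bigl(\gamma,\ (\hat A\tr\gamma)_-,\ (\hat A\tr\gamma)_+\bigr)\ge0,
\qquad\text{so that}\qquad\hat G\tr\lambda_N=0.
\]
Both $\hat A\tr\gamma$ and $\hat b(v)-b(v)$ are $O(N^{-1/2})$ and free of $v$, and $\hat a_N$ is bounded. There is thus a $C>0$ such that, for large $N$ and all $v$, we have $\hat w\tr\lambda_N\le C$ and
\[
\hat g(\hat a_N,v)\tr\lambda_N
=\hat b(v)\tr\gamma-\hat a_N\|\hat A\tr\gamma\|_1
\ge\pm(v-v_0)-C/\sqrt N.
\]
The vector $\lambda_N/C$ is feasible in \eqref{eqT}, so $\sqrt N\,\hat T_N(v)\ge\pm\sqrt N(v-v_0)/C-1$. Every accepted $v$ therefore satisfies
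\[
\pm\sqrt N\,(v-v_0)\le C(K+1).
\]
This holds with the sign $+$ in the upper system, with $-$ in the lower system, and with both signs in the two-sided system.

Consider any one of \eqref{eqLocU}--\eqref{eqLocT}, and let $B_t$ be the set of outcomes at which the event displayed there occurs for all large $N$. The sets $B_t$ increase with $t$, and we have just shown that their union has probability one. By Fatou's lemma, the $\liminf$ in that display is at least $Q(B_t)$, which tends to one as $t\to\infty$.
\end{proof}

\section{Supporting Lemma}

The following lemma, used in Step 1, says that a short and nearly feasible vector is close to the minimum-norm solution. It replaces the appeal to Hoffman's error bound in BM's Lemma~C.1.

\begin{lemma}\label{lemNorm}
Let $z^*$ be the minimum-norm point of a nonempty polyhedron $\{z\mid\pi\le\Pi z\}$. There is a vector $\nu\ge0$ such that
\[
\|z-z^*\|^2\le2\,\nu\tr(\pi-\Pi z)\qquad\text{whenever }\|z\|\le\|z^*\|.
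\]
\end{lemma}

\begin{proof}
By first-order optimality, $z^*$ also minimizes the linear function $z\mapsto(z^*)\tr z$ over the polyhedron. The dual of this LP provides $\nu\ge0$ with $\Pi\tr\nu=z^*$ and $\nu\tr\pi=\|z^*\|^2$. If $\|z\|\le\|z^*\|$, then
\[
\|z-z^*\|^2\le2\|z^*\|^2-2(z^*)\tr z=2\,\nu\tr(\pi-\Pi z).\qedhere
\]
\end{proof}

\end{document}
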